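# Learning DNF Formulas and Decision Trees under Arbitrary Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

DNF formulas can be learned from random examples in quasi-polynomial time when the attributes are independent or weakly dependent. For general dependence among $d$ attributes, the best known running time is $\exp\{\widetilde O(d^{1/3})\}$. We show that quasi-polynomial time suffices under every Gaussian copula. The marginals and the latent correlation matrix are unknown and unrestricted, and the matrix may be singular. In time $\exp\{\mathrm{polylog}(sd/\varepsilon)\}$, one algorithm learns $s$-term DNF formulas to error $\varepsilon$ and agnostically learns decision trees with $s$ leaves to excess error $\varepsilon$. Low-degree approximation, which underlies the results for weak dependence, provably fails in this family. We instead impute the latent Gaussian vector and regress on features of it. The analysis rests on a relative form of Nazarov's inequality: after conditioning on a few facet normals, half of the Gaussian mass of a polyhedron lies well away from its boundary, even when that mass is very small.

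**Keywords:** Agnostic learning, Anti-concentration, Decision tree, DNF formula, Gaussian copula, Singular covariance

## 1 Introduction

Learning DNF formulas from random examples is one of the original problems of computational learning theory (Valiant, 1984). For formulas of polynomial size on $d$ attributes, the fastest known distribution-free algorithm takes time $\exp\{\widetilde O(d^{1/3})\}$ (Klivans and Servedio, 2004). With arbitrary labels, a bound of that form is the best known even for a single conjunction (Diakonikolas et al., 2025). Quasi-polynomial time is achievable under the uniform distribution (Verbeurgt, 1990; Linial et al., 1993) and under product distributions (Furst et al., 1991; Blais et al., 2010).

How much dependence these guarantees can tolerate is a long-standing question; see Kanade and Mossel (2015). Feng et al. (2026) learned constant-depth circuits under locally sampleable graphical models. Chandrasekaran et al. (2026) did so for a broad class of high-temperature spin systems. Both require weak dependence, and both approximate the target by a low-degree polynomial in the attributes.

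The Gaussian copula is a standard model for strongly dependent attributes (Hoff, 2007; Liu et al., 2009; Fan et al., 2014). Each attribute is a monotone function of one coordinate of a latent vector $Z\sim N(0,\Sigma)$. If $\Sigma$ has no small eigenvalues, then $Z$ contains a sizable independent noise component, and tools for product measures apply conditionally. That component is absent when the attributes record several cutoffs of one measurement, or the signs of many projections of a shorter vector. In general, binary attributes in this model are the indicators of an arbitrary collection of $d$ halfspaces in Gaussian space.

Existing Gaussian methods do not cover this case, even if $Z$ is observed. A conjunction is then a polyhedron, and surface area bounds approximate it to error $\varepsilon$ by a polynomial of degree $\widetilde O(\varepsilon^{-2}\log d)$ (Klivans et al., 2008; Pesenti et al., 2026). The dependence on $\varepsilon$ is essentially necessary even for one halfspace (Diakonikolas et al., 2021). Treating an $s$-term formula term by term requires error $\varepsilon/s$, and so takes time exponential in $s$.

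In this paper we give a quasi-polynomial algorithm for the entire Gaussian copula family. No condition is placed on the eigenvalues, rank or entries of $\Sigma$, or on the marginals. We know of no earlier bound for DNF formulas over this whole family that improves on the distribution-free one. A quasi-polynomial bound is the natural target, since statistical query algorithms need complexity $d^{\Omega(\log d)}$ already under the uniform distribution (Blum et al., 1994).

The main step is a new anti-concentration inequality for polyhedra. It yields one feature space of dimension $\exp\{\mathrm{polylog}(d/\varepsilon)\}$ that approximates every conjunction to error $\varepsilon$. The features multiply polynomials in the latent vector by finely quantized values of a few of its projections. To evaluate them, we fit the latent model from pairwise frequencies and sample the latent vector given each example. Inverting a sampler also appears in Furst et al. (1991), Chandrasekaran et al. (2026) and Feng et al. (2026). There the inverse is local, whereas here it may depend on all attributes.

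Section 2 fixes the notation and the problem. Section 3 presents the inequality, and Section 4 derives the approximation theorem. Sections 5 and 6 treat binary and mixed data. Section 7 discusses limitations. All proofs are in the appendix.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $I(\cdot)$ for an indicator, and $\gamma$ for the standard Gaussian measure on the space at hand. The standard normal distribution function is $\Phi$. The standard bivariate normal distribution function and density with correlation $t$ are $\Phi_2(\cdot,\cdot;t)$ and $\phi_2(\cdot,\cdot;t)$. The letters $c,C,C_0,\ldots$ and the $O(\cdot)$ notation refer to absolute constants. We assume $d\ge2$.

Running time counts operations on real numbers. Arithmetic, square roots, rounding, drawing a uniform variable, and evaluating $\Phi$, $\Phi^{-1}$ or $\Phi_2$ each count as one operation.

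### 2.2 The Model and the Learning Problem

**Definition 2.1 (Thresholded Gaussian model).** Let $\Sigma$ be positive semidefinite with unit diagonal, and let $\Delta\in[-\infty,\infty]^d$. We write $X\sim \mathrm{TG}(\Sigma,\Delta)$ if $X_j=I(Z_j>\Delta_j)$ for all $j$, where $Z\sim N(0,\Sigma)$.

We represent $Z$ as $A\xi$, where $\xi\sim N(0,I_d)$ and $AA^T=\Sigma$. The rows $a_1,\ldots,a_d$ of $A$ are unit vectors.

The learner sees independent copies of $(X,Y)$, where the label $Y\in\{0,1\}$ may depend on $X$ arbitrarily. A *conjunction* is a product of literals $x_j$ or $1-x_j$. Let $\mathcal G_s$ be the set of functions $g=\sum_iw_iT_i$, where the $T_i$ are conjunctions and $\sum_i|w_i|\le s$. Define

$$\psi(v,1)=(1-v)_+,\qquad \psi(v,0)=v_+,\qquad \mathrm{opt}_s=\inf_{g\in\mathcal G_s}E\,\psi\{g(X),Y\}.$$

This benchmark covers both of our problems. If $Y$ is given by an $s$-term DNF formula, then the sum of its terms has zero loss, so $\mathrm{opt}_s=0$. A decision tree with $s$ leaves is the sum of the conjunctions at its positive leaves. Hence $\mathrm{opt}_s$ is at most the error of the best such tree.

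## 3 Relative Anti-concentration for Polyhedra

In this section $a_1,\ldots,a_D$ are arbitrary vectors in $\mathbb R^m$. Consider the polyhedron

$$Q=\{x:h_j(x)\ge0\text{ for all }j\le D\},\qquad h_j(x)=b_j-\langle a_j,x\rangle .$$

For a set $S$ of indices, let $V_S=\mathrm{span}\{a_j:j\in S\}$, let $P_S$ be the orthogonal projection onto $V_S$, and let $\sigma_j(S)=\|a_j-P_Sa_j\|$. Thus $\sigma_j(S)$ is the conditional standard deviation of $h_j(\xi)$ given $h_i(\xi)$, $i\in S$, for standard Gaussian $\xi$. Put

$$Q(S,\tau)=\{x:h_j(x)\ge\tau\sigma_j(S)\text{ for all }j\}.$$

Nazarov's inequality states that $\gamma(Q)-\gamma\{Q(\emptyset,\tau)\}\le C\tau\sqrt{\log 2D}$ (Nazarov, 2003; Klivans et al., 2008). It is uninformative when $\gamma(Q)$ is much smaller than $\tau$. A thin slab shows that $Q(\emptyset,\tau)$ can then be empty. We show that conditioning on a few normals removes this obstruction.

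Let $M(x)=-\min_jh_j(x)$. This function is convex, and its subdifferential $\partial M(p)$ is the convex hull of the $a_j$ for which $h_j(p)$ is minimal. For each $\lambda>0$, every $x$ has a unique representation $x=p+\lambda\theta$ with $\theta\in\partial M(p)$. Indeed, such a $p$ is the minimizer of $\lambda M(p)+\|x-p\|^2/2$. Taking $\lambda=1$, write

$$x=p(x)+\theta(x),$$

and let $k(x)$ be the affine dimension of $\partial M\{p(x)\}$.

**Lemma 3.1.** *If all $a_j$ are unit vectors, then for all $k,R\ge0$,*

$$\gamma\Big\{x:k(x)\ge k,\ \max_j\langle a_j,x\rangle\le R\Big\}\le2^{-k}e^{R+1/2}.$$

The proof compares volumes along normal directions, as Nazarov's argument does for facets. The bound involves no angles between the normals, which is why degeneracy does no harm. It implies that a polyhedron either has some mass far from its boundary or is thin along one of its own normals.

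**Lemma 3.2.** *Let $\ell\ge2$ be an integer. Suppose that all $a_j$ are unit vectors, $1\le D\le2^\ell$ and $\gamma(Q)\ge2^{-\ell}$. With $\tau_0=c_0\ell^{-4}$, at least one of the following holds.*

*(a) $\gamma\{Q(\emptyset,\tau_0)\}\ge e^{-C_1\ell^{10}}\gamma(Q)$.*

*(b) $\gamma(Q\cap\{h_j\le1/4\})\ge\gamma(Q)/2$ for some $j$.*

In case (b), conditioning on $h_j$ doubles the probability of $Q$ on many slices. This can happen at most $\ell$ times, which leads to the main inequality.

**Theorem 3.1.** *Let $\ell\ge2$ be an integer, and let $Q$ be any polyhedron with at most $2^\ell$ constraints and $\gamma(Q)\ge2^{-\ell}$. There is a set $S$ of at most $\ell$ constraints such that*

$$\gamma\{Q(S,c_1\ell^{-14})\}\ge\gamma(Q)/2 .$$

## 4 Approximation of Conjunctions

### 4.1 Polynomials in the Observed Variables

No low-degree approximation theorem holds in the thresholded Gaussian model. Polynomials of very high degree can do no better than a constant, even for a single disjunction and a single common factor.

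**Proposition 4.1.** *Let $\Sigma_{jk}=4/5$ for $j\ne k$, and let $\Delta_j=\Phi^{-1}(1-1/d)/\sqrt5$. As $d\to\infty$, every polynomial $f$ of degree at most $d^{1/7}$ satisfies*

$$E\big|f(X)-\max_jX_j\big|\ge1/2-o(1).$$

### 4.2 Features of the Latent Variables

We return to the rows $a_1,\ldots,a_d$ of $A$. For $\varepsilon\in(0,1/4]$, set

$$L=\log(d/\varepsilon),\quad t=\lceil4\log(4/\varepsilon)\rceil,\quad N=(d+t)^{t+1},\quad \ell=\lceil\log_2(4N/\varepsilon)\rceil,\quad\eta=4^{-\ell-1}. \tag{1}$$

Then $t=O(L)$ and $\ell=O(L^2)$.

For each $S\subseteq\{1,\ldots,d\}$ with $|S|\le\ell$, fix an orthonormal basis of $V_S$. Define $\pi_S(x)\in V_S$ by clipping the coordinates of $P_Sx$ to $[-4^\ell,4^\ell]$ and rounding them to the nearest multiple of $\eta/\ell$. The map $\pi_S$ takes $e^{O(\ell^2)}$ values, and

$$\|\pi_S(x)-P_Sx\|\le\eta/2\quad\text{whenever }\|x\|\le4^\ell. \tag{2}$$

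**Definition 4.1 (Latent features).** A *cell function* is a product of at most $t$ indicators $I\{\pi_S(x)=z\}$, where $S$ and $z$ may vary between factors. A *feature* is a cell function times an orthonormal Hermite polynomial on $\mathbb R^d$ of degree at most $q=C_0t\ell^{31}$, for a sufficiently large integer $C_0$. Let $v(x)$ be the vector of all features.

Every feature has second moment at most one under $\gamma$. The features depend on $A$ and $\varepsilon$, but not on the function being approximated.

**Theorem 4.1.** *Let $\Lambda=\exp(CL^{64})$. There are at most $\Lambda$ features. For every $A$, every $\Delta$ and every conjunction $T$, there is a vector $w$ with $\|w\|\le\Lambda$ such that*

$$E\big|T(X)-\langle w,v(\xi)\rangle\big|\le\varepsilon .$$

The proof removes a core from the polyhedron using Theorem 3.1, splits the remainder into polyhedra, and repeats. Each core can be separated from the complement of its polyhedron using a few accurate projections and a noisy copy of $\xi$. Averaging over the noise produces the polynomials, as in Klivans et al. (2008).

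## 5 Learning from Binary Data

### 5.1 Fitting the Latent Model

Pairwise frequencies are tied to latent correlations by

$$\mathbb P(X_j=X_k=1)=B(\Sigma_{jk};\Delta_j,\Delta_k),\qquad B(t;\Delta_j,\Delta_k)=\Phi_2(-\Delta_j,-\Delta_k;t).$$

Up to an affine change, $B$ is the bridge function that Fan et al. (2014) invert to estimate $\Sigma$. It is increasing in $t$, with derivative $\phi_2(\Delta_j,\Delta_k;t)$. Their error bound requires bounded thresholds and correlations away from $\pm1$. We need only the distribution of $X$, so we can invert $B$ up to an interval and drop both conditions.

Fix $\zeta\in(0,1/4)$. Let $\widehat p_j$ be the sample mean of $X_j$, clipped to $[\zeta,1-\zeta]$, and let $\widehat p_{jk}$ be the sample mean of $X_jX_k$. Put $\widehat\Delta_j=\Phi^{-1}(1-\widehat p_j)$. Let $\widehat\Sigma$ be any symmetric matrix with unit diagonal such that

$$\widehat\Sigma\succeq\zeta^2I_d,\qquad\big|B(\widehat\Sigma_{jk};\widehat\Delta_j,\widehat\Delta_k)-\widehat p_{jk}\big|\le5\zeta\quad(j<k). \tag{3}$$

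These constraints are convex because $B$ is monotone.

**Lemma 5.1.** *With $C\zeta^{-2}\log(d/\zeta)$ examples, the following holds with probability at least $1-\zeta$. A solution of (3) can be found in time $\mathrm{poly}(d,1/\zeta)$, and the total variation distance between $\mathrm{TG}(\widehat\Sigma,\widehat\Delta)$ and $\mathrm{TG}(\Sigma,\Delta)$ is at most $9d^2\zeta$.*

### 5.2 Imputing the Latent Vector

We use a data augmentation chain of the kind introduced by Albert and Chib (1993). Let $\nu=\zeta^2/2$ and $\Gamma=I_d-\nu\widehat\Sigma^{-1}$, and let $\widehat A$ be the Cholesky factor of $\widehat\Sigma$. Given $x\in\{0,1\}^d$, start from $z=0$ and repeat the following two steps $\lceil Cd\zeta^{-2}\log(d/\zeta)\rceil$ times.

(i) Draw $W\sim N(\Gamma z,\nu\Gamma)$.

(ii) Independently for each $j$, draw $z_j\sim N(W_j,\nu)$ conditioned on $I(z_j>\widehat\Delta_j)=x_j$.

Return $\widetilde\xi(x)=\widehat A^{-1}z$.

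**Lemma 5.2.** *Let $\xi\sim N(0,I_d)$ and $\widehat X_j=I\{(\widehat A\xi)_j>\widehat\Delta_j\}$. On the event of Lemma 5.1, for a fresh example $X$, the laws of $(X,\widetilde\xi(X))$ and $(\widehat X,\xi)$ are within $10d^2\zeta$ in total variation.*

### 5.3 The Algorithm and Its Theoretical Properties

Put $\varepsilon_0=\varepsilon/10$, and take $\Lambda$ from Theorem 4.1 at accuracy $\varepsilon_0/s$. Set

$$n=\lceil s^2\Lambda^3/\varepsilon_0^2\rceil,\qquad\zeta=\frac{\varepsilon_0}{10d^2(n+1)}.$$

Since $\Lambda$ does not depend on the correlation matrix, these choices can be made before fitting. One run has three steps.

(i) Fit $(\widehat\Sigma,\widehat\Delta)$ and form the features $v$ for $\widehat A$ at accuracy $\varepsilon_0/s$. If fitting fails within its time bound, return a constant classifier.

(ii) On $n$ fresh examples, run projected stochastic subgradient descent for the loss $\psi\{\langle w,v(\widetilde\xi(X))\rangle,Y\}$ over $\|w\|\le s\Lambda$. Start at zero and use step size $s\sqrt{\Lambda/n}$. Let $\widehat w$ be the average iterate.

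(iii) Draw $U$ uniformly from $(0,1)$, and draw and fix the random numbers for one more imputation. Return $\widehat F(x)=I\{\langle\widehat w,v(\widetilde\xi(x))\rangle>U\}$.

Random thresholding follows Kalai et al. (2008). For confidence $1-\beta$, we make $O\{\varepsilon^{-1}\log(1/\beta)\}$ independent runs and keep the best classifier on a validation sample.

**Theorem 5.1.** *Let $X\sim\mathrm{TG}(\Sigma,\Delta)$ with arbitrary unknown $\Sigma$ and $\Delta$. Let $s\ge1$ and $\varepsilon,\beta\in(0,1/4]$. The algorithm uses at most*

$$\exp\{\log^C(sd/\varepsilon)\}\,\log^2(1/\beta)$$

*examples and operations. With probability at least $1-\beta$, its output satisfies $\mathbb P\{\widehat F(X)\ne Y\}\le\mathrm{opt}_s+\varepsilon$. In particular:*

*(1) (DNF formulas) If $Y$ is a DNF formula in $X$ with at most $s$ terms, the error is at most $\varepsilon$.*

*(2) (Decision trees) For arbitrary labels, the error is at most $\varepsilon$ above that of the best decision tree with at most $s$ leaves.*

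The conclusion of (1) also holds for any weighted vote $Y=I\{\sum_iw_iT_i(X)\ge1\}$ with integer weights and $\sum_i|w_i|\le s$, since again $\mathrm{opt}_s=0$.

## 6 Learning from Mixed Data

**Definition 6.1 (Gaussian copula).** A random vector $X\in\mathbb R^d$ has a Gaussian copula if $X_j=f_j(Z_j)$, where $Z\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$ and each $f_j$ is nondecreasing.

The attributes may now be continuous, ordinal or binary, in any combination. A conjunction is the indicator of a product of intervals, and $\mathcal G_s$ and $\mathrm{opt}_s$ are defined as before. A DNF formula is then a union of axis-parallel boxes, and a decision tree may split at arbitrary real values.

We encode each attribute by its comparisons with a sample of its values. All these bits share one latent coordinate, so the encoded vector has a singular latent correlation matrix. Theorem 5.1 allows this.

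**Corollary 6.1.** *The guarantee of Theorem 5.1 holds whenever $X$ has a Gaussian copula, with $\Sigma$ and $f_1,\ldots,f_d$ arbitrary and unknown.*

## 7 Discussion

We have shown that dependence through a Gaussian copula, however strong or degenerate, does not prevent quasi-polynomial learning of DNF formulas and decision trees. The exponent in Theorem 4.1 is large and has not been optimized, and the classifier is not itself a formula or a tree.

Three questions remain open. First, our guarantee for DNF formulas is not fully agnostic, because $\psi$ charges a negative example once for every term that it satisfies. Second, the proof uses the convexity of conjunctions, so it does not extend directly to circuits of depth three. Third, the distribution-free problem is not addressed, because Theorem 3.1 is specific to Gaussian measure.

## A Appendix

### A.1 Proof of Lemma 3.1

*Proof.* Define $\Psi(x)=x+\theta(x)=p(x)+2\theta(x)$. By uniqueness of the representation with $\lambda=2$, the value $\Psi(x)$ determines $p(x)$ and $\theta(x)$. Hence $\Psi$ is injective.

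For a nonempty index set $J$, let $F_J$ be the set of points $p$ at which $h_j(p)$ is minimal exactly for $j\in J$. Let

$$C_J=\mathrm{conv}\{a_j:j\in J\},\qquad W_J=\mathrm{span}\{a_i-a_j:i,j\in J\}.$$

The convex sets $F_J+C_J$ partition $\mathbb R^m$, and $k(x)=\dim W_J$ on $F_J+C_J$.

The set $F_J$ lies in a translate of $W_J^\perp$, and $C_J$ lies in a translate of $W_J$. So for $x,x'\in F_J+C_J$, the vector $\theta(x)-\theta(x')$ is the projection of $x-x'$ onto $W_J$. On this set, $\Psi$ therefore agrees with an affine map of determinant $2^{\dim W_J}$.

Let $\mathcal E$ be the set in the lemma. For $x\in\mathcal E$, the ratio of the Gaussian densities at $\Psi(x)$ and $x$ is

$$\exp\{-\langle\theta(x),x\rangle-\|\theta(x)\|^2/2\}\ge e^{-R-1/2},$$

because $\theta(x)$ is a convex combination of the $a_j$. Changing variables on each piece gives $1\ge\gamma\{\Psi(\mathcal E)\}\ge2^ke^{-R-1/2}\gamma(\mathcal E)$. □

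### A.2 Proof of Lemma 3.2

*Proof.* Put $k=6\ell$, $R=C\ell\ge1$ and $\mathcal B=\{x:\max_j|\langle a_j,x\rangle|\le2\ell\}$. Define

$$G=\{x\in\mathcal B:\ k(x)<k,\ \ \|P_Jx\|\le R\text{ for all }|J|\le k\}.$$

Each of the three requirements excludes measure at most $2^{-\ell}/6$:

- The complement of $\mathcal B$ has measure at most $2^{\ell+1}e^{-2\ell^2}$.
- By Lemma 3.1, the part of $\mathcal B$ with $k(x)\ge k$ has measure at most $2^{-6\ell}e^{2\ell+1/2}$.
- There are $e^{O(\ell^2)}$ sets $J$, and $\gamma\{\|P_Jx\|>\sqrt k+u\}\le e^{-u^2/2}$ for each. A large enough $C$ therefore suffices.

It follows that $\gamma(Q\cap G)\ge\gamma(Q)/2$. Let $\kappa=1/(12kR)$. For $x\in Q$, the subgradient inequality gives

$$0\ge M(x)\ge M\{p(x)\}+\|\theta(x)\|^2. \tag{4}$$

*Case 1: some $x\in Q\cap G$ has $M\{p(x)\}>-\kappa^2$.* Write $p=p(x)$ and $\theta=\theta(x)$. By (4), $\|\theta\|<\kappa$. By Carathéodory's theorem, $\theta=\sum_{j\in J}\lambda_ja_j$ is a convex combination with $|J|\le k$ and $h_j(p)=-M(p)$ for all $j\in J$.

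The affine function $\bar h=\sum_{j\in J}\lambda_jh_j$ has gradient $-\theta\in V_J$. Also $\bar h(x)=-M(p)-\|\theta\|^2\le\kappa^2$. Hence every $x'\in Q\cap G$ satisfies

$$\bar h(x')\le\kappa^2+\|\theta\|\,\|P_J(x'-x)\|\le\kappa^2+2\kappa R\le\frac1{4k}.$$

Choose $j\in J$ with $\lambda_j\ge1/k$. All $h_i(x')$ are nonnegative, so $h_j(x')\le1/4$. This holds throughout $Q\cap G$, which proves (b).

*Case 2: every $x\in Q\cap G$ has $M\{p(x)\}\le-\kappa^2$.* Let $u=\kappa^2/(8\ell)$. For independent standard Gaussian vectors $\xi$ and $\xi'$, the vector $\xi^*=\sqrt{1-u^2}\,\xi+u\xi'$ is standard Gaussian. Suppose that $\xi=x\in Q\cap G$ and that $\xi'=y-\theta(x)/u$ with $y\in\mathcal B$. Then

$$\xi^*=p(x)+uy-(1-\sqrt{1-u^2})\,x .$$

Since $x,y\in\mathcal B$, we get $h_j(\xi^*)\ge\kappa^2-2\ell u-2\ell u^2\ge\kappa^2/2$ for every $j$.

Because $\mathcal B$ is symmetric, every vector $z$ satisfies

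$$\gamma(\mathcal B-z)=e^{-\|z\|^2/2}\int_{\mathcal B}\cosh\langle z,y\rangle\,d\gamma(y)\ge\tfrac12e^{-\|z\|^2/2}.$$

Taking $z=\theta(x)/u$ and using $\|\theta(x)\|\le1$, we obtain

$$\gamma\{Q(\emptyset,\kappa^2/2)\}\ge\tfrac14e^{-1/(2u^2)}\gamma(Q).$$

Here $\kappa^2/2=c_0\ell^{-4}$ and $u^{-2}=O(\ell^{10})$. This proves (a). □

### A.3 Proof of Theorem 3.1

*Proof.* Fix $\ell$. We prove the following by induction on $i=0,\ldots,\ell$. In any dimension, every polyhedron with at most $2^\ell$ constraints and $\gamma(Q)\ge2^{-i}$ satisfies

$$\gamma\Big\{\bigcup_{|S|\le i}Q(S,\tau_0)\Big\}\ge4^{-i}e^{-C_1\ell^{10}}\gamma(Q). \tag{5}$$

Since $Q$ is nonempty, constraints with $a_j=0$ are vacuous in both $Q$ and $Q(S,\tau_0)$, and we delete them. If none remain, (5) is trivial. Rescaling a constraint changes neither set, so we may take the normals to be unit vectors and apply Lemma 3.2. In case (a), (5) follows at once.

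In case (b), the slab $\{0\le h_j\le1/4\}$ has measure at most $1/8$. Thus $\gamma(Q)\le1/4$, so this case does not arise for $i=0$. For $z\in\mathbb R$, let

$$Q_z=\{y\in a_j^\perp:za_j+y\in Q\},\qquad g(z)=\gamma(Q_z).$$

The integral of $g\,d\gamma$ over $[b_j-1/4,b_j]$ is at least $\gamma(Q)/2$. Points of that interval with $g(z)<2\gamma(Q)$ contribute at most $\gamma(Q)/4$. Therefore

$$\int g(z)\,I\{g(z)\ge2^{-(i-1)}\}\,d\gamma(z)\ge\gamma(Q)/4 .$$

The normals of $Q_z$ are the projections of the original normals onto $a_j^\perp$. Hence $Q_z(S,\tau_0)$ is the slice at $z$ of $Q(S\cup\{j\},\tau_0)$. Applying the induction hypothesis to the slices in the last integral and integrating proves (5).

Now take $i=\ell$. There are $e^{O(\ell^2)}$ sets $S$, so one of them satisfies $\gamma\{Q(S,\tau_0)\}\ge e^{-C_2\ell^{10}}\gamma(Q)$. For $\lambda\in[0,1]$,

$$Q(S,\lambda\tau_0)\supseteq(1-\lambda)Q+\lambda Q(S,\tau_0).$$

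Log-concavity of Gaussian measure gives $\gamma\{Q(S,\lambda\tau_0)\}\ge e^{-\lambda C_2\ell^{10}}\gamma(Q)$. The choice $\lambda=(\log2)/(C_2\ell^{10})$ completes the proof. □

### A.4 Proof of Proposition 4.1

*Proof.* Let $b=\Phi^{-1}(1-1/d)$, so that $b\to\infty$ and $b^2\le2\log d$. Write $Z_j=(2G_0+G_j)/\sqrt5$ with independent standard normal $G_0,\ldots,G_d$. Given $G_0$, the $X_j$ are independent Bernoulli variables with mean $\vartheta=\Phi(2G_0-b)$. Thus $E\{f(X)\mid G_0\}=r(\vartheta)$ for a polynomial $r$ of degree $k\le d^{1/7}$.

For fixed $G_0$, Mills' ratio gives $d\vartheta\sim\exp(2bG_0-2G_0^2)$. Consequently $\mathbb P(\vartheta\le d^{-9/10})\to1$, and $E(\max_jX_j\mid G_0)=1-(1-\vartheta)^d$ tends to $I(G_0>0)$ in $L^1$. By Jensen's inequality,

$$E|f(X)-\max_jX_j|\ge E|r(\vartheta)-I(G_0>0)|-o(1). \tag{6}$$

We may assume that the left side is at most one, so $E|r(\vartheta)|\le2$. At a point $\Phi(u)$ with $u\le0$, the density of $\vartheta$ is

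$$\tfrac12\exp\{u^2/2-(u+b)^2/8\}\ge\tfrac12e^{-b^2/8}\ge\tfrac12d^{-1/4}.$$

Hence the antiderivative of $r$ that vanishes at zero is bounded by $4d^{1/4}$ on $[0,1/2]$. Two applications of Markov's inequality for derivatives of polynomials give $|r'|\le64(k+1)^4d^{1/4}$ on that interval.

Since $4/7+1/4<9/10$, we have $r=r(0)+o(1)$ uniformly on $[0,d^{-9/10}]$. The right side of (6) is therefore at least $\{1/2-o(1)\}\{|r(0)|+|r(0)-1|\}-o(1)$, which is at least $1/2-o(1)$. □

### A.5 Proof of Theorem 4.1

*Proof.* There are $e^{O(t\ell^2)}$ cell functions and at most $(d+1)^q$ Hermite polynomials, with $q=O(L^{63})$. This gives the bound on the number of features.

If $T(X)=0$ almost surely, take $w=0$. Otherwise $T(X)=I(\xi\in K)$ almost surely, where $K$ is a polyhedron with at most $d$ constraints and normals among $\pm a_1,\ldots,\pm a_d$. Let $\tau=c_1\ell^{-14}$. From (1), $d+t\le N\le2^\ell\varepsilon/4$.

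*Step 1: a tree of polyhedra.* We build a tree with root $K$. A node at depth $i$ is a polyhedron with at most $d+i$ constraints, whose normals are among $\pm a_1,\ldots,\pm a_d$. A node $Q$ is a leaf if it has depth $t$ or if $\gamma(Q)<2^{-\ell}$.

For any other node, with constraints $h_j\ge0$, take $S=S_Q$ from Theorem 3.1 and define

$$r_j=\tau\sigma_j(S)+\eta,\qquad Q^\circ=\{x:h_j(x)\ge r_j\text{ for all }j\}.$$

A slab of width $\eta$ has measure at most $\eta$, so $\gamma(Q^\circ)\ge\gamma(Q)/2-2^\ell\eta\ge\gamma(Q)/4$. The children of $Q$ are the polyhedra

$$\{h_j\ge r_j\text{ for }j<j_0,\quad0\le h_{j_0}\le r_{j_0},\quad h_j\ge0\text{ for }j>j_0\},$$

one for each constraint $j_0$. Each has one more constraint than $Q$. Up to null sets, they partition $Q\setminus Q^\circ$.

The tree has at most $N$ nodes. The nodes at depth $t$ have total measure at most $(3/4)^t\le\varepsilon/4$. The other leaves have total measure at most $N2^{-\ell}\le\varepsilon/4$. Therefore

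$$\gamma\Big(K\setminus\bigcup_{Q\text{ internal}}Q^\circ\Big)\le\varepsilon/2. \tag{7}$$

*Step 2: testing with a noisy copy.* Let $\delta=\tau^2/(64\ell)$ and $\rho=1-\delta$. Let $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\xi''$, where $\xi''$ is an independent copy of $\xi$. Then $\xi'-\xi\sim N(0,2\delta I_d)$.

For an internal node $Q$, the span $V_S$ with $S=S_Q$ is spanned by at most $\ell$ rows of $A$, so a quantizer $\pi_S$ is available. Define

$$\xi_Q=\pi_S(\xi)+(I_d-P_S)\xi',\qquad I_Q=I\{h_j(\xi_Q)\ge r_j/2\text{ for all }j\}.$$

If $a$ is the normal of $h_j$, then

$$h_j(\xi)-h_j(\xi_Q)=\langle a,\pi_S(\xi)-P_S\xi\rangle+\langle a-P_Sa,\xi'-\xi\rangle .$$

By (2), the first term is at most $\eta/2$ in absolute value when $\|\xi\|\le4^\ell$. The second is centered normal with variance $2\delta\sigma_j(S)^2$. Its absolute value exceeds $\tau\sigma_j(S)/2$ with probability at most $2e^{-4\ell}$.

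Let $\mathcal E$ be the event that $|h_j(\xi)-h_j(\xi_Q)|\le r_j/2$ for all internal nodes and all their constraints. A union bound gives

$$\mathbb P(\mathcal E^c)\le d\,16^{-\ell}+2N2^\ell e^{-4\ell}\le2^{-\ell}\le\varepsilon/(4N).$$

On $\mathcal E$ we have $I(\xi\in Q^\circ)\le I_Q\le I(\xi\in Q)$. Put

$$H=\sum_{Q\text{ internal}}I_Q\prod_{Q'\text{ a proper ancestor of }Q}(1-I_{Q'}).$$

Almost surely, the nodes that contain $\xi$ lie on one path. On $\mathcal E$, then, $H$ equals one if some $I_Q=1$ and zero otherwise. In particular, $H=0$ when $\xi\notin K$, and $H=1$ when $\xi$ lies in a core. Since $0\le H\le N$ always, (7) yields

$$E|H-I(\xi\in K)|\le\varepsilon/2+N\,\mathbb P(\mathcal E^c)\le3\varepsilon/4. \tag{8}$$

*Step 3: averaging over the noise.* Each summand of $H$ is a function of $\xi'$ and of at most $t$ values $\pi_S(\xi)$. Expanding over these values gives

$$H=\sum_{i=1}^{N'}g_i(\xi)f_i(\xi'),\qquad N'\le e^{O(t\ell^2)},$$

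where the $g_i$ are cell functions and the $f_i$ take values in $\{0,1\}$. Hence $E(H\mid\xi)=\sum_ig_i(\xi)\,U_\rho f_i(\xi)$, where $U_\rho$ is the Ornstein–Uhlenbeck operator. By Jensen's inequality, (8) remains true with $E(H\mid\xi)$ in place of $H$.

The operator $U_\rho$ multiplies Hermite coefficients of degree $k$ by $\rho^k$. Truncating each $U_\rho f_i$ at degree $q$ therefore changes the sum by at most $N'e^{-\delta q}$ in $L^1$. Since $\delta^{-1}=O(\ell^{29})$, this is at most $\varepsilon/4$ when $C_0$ is large enough.

The truncated sum is a linear combination of features. Each of its $N'$ terms has a coefficient vector of norm at most one, so $\|w\|\le N'\le\Lambda$. □

### A.6 Proof of Lemma 5.1

*Proof.* By Hoeffding's inequality, with probability at least $1-\zeta$ all $\widehat p_j$ and $\widehat p_{jk}$ are within $\zeta$ of their population values. Clipping preserves this bound. We work on this event and write $B_{jk}(t)=B(t;\widehat\Delta_j,\widehat\Delta_k)$.

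Replacing $\Delta_j$ by $\widehat\Delta_j$ changes $X_j$ with probability at most $\zeta$. So $\mathrm{TG}(\Sigma,\widehat\Delta)$ is within $d\zeta$ of the true law, and $|B_{jk}(\Sigma_{jk})-\widehat p_{jk}|\le3\zeta$.

The bound $0\le B_{jk}'(t)\le(2\pi)^{-1}(1-t^2)^{-1/2}$ gives $|B_{jk}(t)-B_{jk}(t')|\le|t-t'|^{1/2}$. Consider a symmetric matrix with unit diagonal within Frobenius distance $\zeta^2$ of $(1-2\zeta^2)\Sigma+2\zeta^2I_d$. Its eigenvalues are at least $\zeta^2$, and its entries are within $3\zeta^2$ of those of $\Sigma$. It therefore satisfies (3).

The feasible set thus contains a ball of radius $\zeta^2$ and lies in a ball of radius $d$. A violated constraint gives a separating hyperplane. The ellipsoid method finds a solution in the stated time.

Every solution satisfies $|B_{jk}(\widehat\Sigma_{jk})-B_{jk}(\Sigma_{jk})|\le8\zeta$. We convert this into a total variation bound by the classical normal comparison argument (Plackett, 1954; Piterbarg, 1996). For $t\in(0,1]$, the matrix $\Sigma(t)=(1-t)\Sigma+t\widehat\Sigma$ is positive definite. Its Gaussian density $\varphi_t$ satisfies

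$$\partial_t\varphi_t=\sum_{j<k}(\widehat\Sigma_{jk}-\Sigma_{jk})\,\partial_j\partial_k\varphi_t .$$

Let $P(t)$ be the probability of a fixed subset of $\{0,1\}^d$ under $\mathrm{TG}\{\Sigma(t),\widehat\Delta\}$. This function is continuous on $[0,1]$.

With the other coordinates fixed, the indicator of the subset has the form $e_0+e_1x_j+e_2x_k+e_3x_jx_k$ with $|e_3|\le2$. Integrating it against $\partial_j\partial_k\varphi_t$ over $(z_j,z_k)$ leaves only $e_3\varphi_t$, evaluated at $z_j=\widehat\Delta_j$ and $z_k=\widehat\Delta_k$. Integrating over the other coordinates gives

$$|P'(t)|\le2\sum_{j<k}|\widehat\Sigma_{jk}-\Sigma_{jk}|\,B_{jk}'\{\Sigma_{jk}(t)\}.$$

Hence $|P(1)-P(0)|\le2\sum_{j<k}|B_{jk}(\widehat\Sigma_{jk})-B_{jk}(\Sigma_{jk})|\le8d^2\zeta$. Adding $d\zeta$ proves the lemma. □

### A.7 Proof of Lemma 5.2

*Proof.* In the fitted model write $Z=W+\sqrt\nu\,G$, where $W\sim N(0,\widehat\Sigma-\nu I_d)$ and $G\sim N(0,I_d)$ are independent. Steps (i) and (ii) sample from the laws of $W$ given $Z$ and of $Z$ given $(W,\widehat X=x)$. The law of $Z$ given $\widehat X=x$ is therefore stationary. Also $\frac12I_d\preceq\Gamma\preceq(1-\nu/d)I_d$.

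Couple the chain with a stationary copy by using the same Gaussian noise in (i) and the same quantile levels in (ii). A quantile of $N(W_j,\nu)$ restricted to a fixed half-line is nondecreasing in $W_j$, by the monotone likelihood ratio property. The same quantile minus $W_j$ is nonincreasing in $W_j$, because it is a quantile of $N(0,\nu)$ restricted to a half-line that moves left. The quantile is thus 1-Lipschitz in $W_j$.

Each sweep consequently multiplies the distance between the two chains by at most $1-\nu/d$. Let the input be $\widehat X$. The initial expected distance is at most $\sqrt d$.

From states $z$ and $z'$, the laws in step (i) are within $\|z-z'\|/\sqrt\nu$ in total variation. After $r+1$ sweeps, the joint law of input and output is therefore within $\sqrt{d/\nu}\,e^{-\nu r/d}\le\zeta$ of that of $(\widehat X,\xi)$. Replacing the input by $X$ adds at most $9d^2\zeta$. □

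### A.8 Proof of Theorem 5.1

*Proof.* Consider one run. Fix $g\in\mathcal G_s$, and condition on a fit for which the conclusion of Lemma 5.1 holds.

Define an ideal example $(\widehat X,\xi,\widehat Y)$ by drawing $(\widehat X,\xi)$ from the fitted model and labeling it with the true conditional law of $Y$ given $X$. Outside the support of $X$, use the label zero. By Lemma 5.2, an ideal example and an imputed real example are within $10d^2\zeta=\varepsilon_0/(n+1)$ in total variation.

The loss of $g$ lies in $[0,s+1]$ and $s\le n$, so its ideal expectation exceeds the real one by at most $\varepsilon_0$. Apply Theorem 4.1, in the fitted model, to each conjunction of $g$. Since $\psi$ is 1-Lipschitz, there is $w^*$ with $\|w^*\|\le s\Lambda$ and

$$E\,\psi\{\langle w^*,v(\xi)\rangle,\widehat Y\}\le E\,\psi\{g(X),Y\}+2\varepsilon_0 .$$

We use the standard bound for stochastic subgradient descent (Nemirovski et al., 2009). Suppose that a convex loss on a ball of radius $R$ has stochastic subgradients with mean squared norm at most $G^2$. After $n$ projected steps of size $R/(G\sqrt n)$ from the center, the average iterate has expected excess loss at most $RG/\sqrt n$. On ideal examples, $R=s\Lambda$ and $G^2=\Lambda$, so this excess is at most $\varepsilon_0$.

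For every real $u$ and every label $y$, we have $\mathbb P\{I(u>U)\ne y\}\le\psi(u,y)$. With ideal training and test examples, the expected classification error is thus at most $E\psi\{g(X),Y\}+3\varepsilon_0$.

Replacing these $n+1$ examples by real ones adds at most $\varepsilon_0$. Failure of the fit adds at most $\zeta\le\varepsilon_0$. Fixing the random numbers of the last imputation in advance does not change the expectation. Taking the infimum over $g$, one run has expected error at most $\mathrm{opt}_s+5\varepsilon_0$.

For the rest of the proof we use only the weaker bound $\mathrm{opt}_s+6\varepsilon_0$. Since $\mathrm{opt}_s\le1$, Markov's inequality shows that a run has error at most $\mathrm{opt}_s+7\varepsilon_0$ with probability at least $\varepsilon_0/2$. With probability at least $1-\beta/2$, one of the runs does so.

A validation sample of size $O\{\varepsilon^{-2}\log(1/(\varepsilon\beta))\}$ estimates the errors of all runs within $\varepsilon_0$, with probability at least $1-\beta/2$. The selected classifier then has error at most $\mathrm{opt}_s+9\varepsilon_0$.

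Each run and each prediction takes time polynomial in $d$, $s$, $1/\varepsilon$ and $\Lambda$. This gives the stated complexity. Claims (1) and (2) follow from Section 2.2. □

### A.9 Proof of Corollary 6.1

*Proof.* At the start of each run, draw $n_1=\lceil2sd/\varepsilon_0\rceil$ additional examples. Encode $X$ by the bits $I(X_j>u)$ and $I(X_j\ge u)$, where $u$ ranges over the observed values of coordinate $j$. By monotonicity of $f_j$, each bit equals $I(Z_j>\Delta)$ almost surely for some $\Delta\in[-\infty,\infty]$. Given the additional sample, the encoded vector is thresholded Gaussian in dimension $2dn_1$.

Fix $g\in\mathcal G_s$. Replace each interval in each of its boxes by the convex hull of the observed values that the interval contains. Delete a box if one of these hulls is empty. The resulting function $g'$ is a combination of conjunctions of encoded bits, with total weight at most $s$.

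A new value lies in an interval but outside the hull only if it is the strict minimum or strict maximum of those of the $n_1+1$ values that fall in the interval. By exchangeability, this has probability at most $2/(n_1+1)$. Hence

$$E|g(X)-g'(X)|\le\frac{2sd}{n_1+1}\le\varepsilon_0 .$$

By Section A.8, one run on the encoded data has expected error at most $\mathrm{opt}_s+6\varepsilon_0$. The repetition and validation argument applies unchanged. The new dimension is polynomial in $sd/\varepsilon$, so the complexity bound keeps its form. □
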